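# Exact and Dimension-Free Minimax Regret for Chance-Constrained LLM Routing with a Unique Cheapest Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the regret bound of Anjarlekar, Etesami and Srikant for chance-constrained personalized LLM routing can be improved. For every routing environment with a unique cheapest model and a regular satisfaction target, we prove that the minimax regret divided by $\sqrt T$ converges, and we identify the limit. It is positive and is given by a Gaussian decision problem with one unknown scalar. It is bounded independently of the feature dimension, the curvature of the link and the number of models, and it scales as $\delta/\sqrt{2\log(1/\delta)}$ as the failure probability $\delta$ tends to zero. A second router attains nearly the worst-case constant uniformly over environments, with the dimension confined to an additive polylogarithmic term. An example shows that one tie at the lowest price brings the dimension back.

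## 1. Introduction

A service with several large language models (LLMs) can save money by calling an expensive model only when a cheap one is unlikely to suffice. Anjarlekar, Etesami and Srikant [1] study this choice when the user's preferences must be learned and the binary satisfaction outcomes $Y_t$ must obey

$$\mathbb P\Big(\sum_{t=1}^T Y_t\ge(1-\epsilon)T\Big)\ge1-\delta. \tag{1}$$

Their model is logistic, with dimension $d$ and curvature constant $\kappa$. It includes a fallback whose satisfaction probability exceeds the target by $\gamma$. Against the best stationary policy that satisfies (1), their router has cost regret

$$\widetilde O\Big(\frac{(d+\sqrt{\log(4/\delta)})\sqrt T}{\kappa\gamma}\Big). \tag{2}$$

They give no lower bound. The form of (2) suggests that a router must pay for each of the $d$ preference coordinates, and pay more for higher reliability. We show that neither is true at leading order when one model is strictly cheapest.

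If the cheapest model is comfortably good enough for a user, nothing else needs to be bought. If it is clearly inadequate, the oracle's bill is large. The router can then offset its learning loss by abandoning the target with a small probability, as (1) permits. The difficult users are those for whom the cheapest model is borderline. For them, the router can wait, observe the shortfall, and repair it in a short final phase, in which learning costs only $o(\sqrt T)$. What remains is to decide which shortfalls to repair, subject to (1) holding for every user.

Our contributions are as follows.

- We prove a lower bound for all routers and a matching upper bound, with the exact leading constant for each environment (Theorem 5.3).
- We bound this constant explicitly. The bounds agree to first order as $\delta\to0$, and the hardest environment has $d=1$ and no context (Lemma 3.8 and Section 6.1).
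- We give a finite-horizon bound whose leading term is free of $d$, $\kappa$ and $\log T$, uniformly over prompt distributions (Theorem 5.4).
- We show that two equally cheap models can force regret of order $\sqrt{dT}/\gamma$ (Proposition 6.1).

**Table 1.** Regret for fixed $\epsilon$ and large $T$.

| Result | Price list | Regret | Type |
|---|---|---|---|
| [1] | arbitrary | (2) | upper bound |
| Theorem 5.3 | unique cheapest model | $\Theta\big(\delta\sqrt T/(\gamma\sqrt{\log(1/\delta)})\big)$ in the worst environment, for small $\delta$ | exact constant |
| Proposition 6.1 | two cheapest models | $\Omega(\sqrt{dT}/\gamma)$ for large $d$ | lower bound |

## 2. Related Work

**LLM routing with guarantees.** The closest work is [1]. We take from it the model, the benchmark, the binomial description of the oracle and the confidence intervals. SLARouter [2] also routes online under a satisfaction requirement. Jacquillat and Li [3] study learning under a chance constraint on a number of successes, in a batched facility-opening problem. They obtain tight rates and use a final-period adjustment, which is similar in spirit to our repair phase.

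**Online learning with constraints.** Lower bounds of order $\sqrt T/\gamma$ are known when an expected-cost constraint must hold in every round [4, 5]. They do not apply to (1), under which a shortfall can be repaired later. For logistic bandits, Faury et al. [6] remove $\kappa$ from the leading term but retain the factor $d$.

**Techniques.** Our repair subroutine adapts the hybrid argument of Devanur et al. [7], with a binomial potential in the manner of Devanur, Sivan and Azar [8]. The benefit of an initial randomization under a chance constraint is known in stochastic control [9]. The lower bound uses Le Cam's limit experiments [10], which have been applied to treatment choice [11] and unconstrained bandits [12]. Minimizing a loss subject to an error probability that holds at every parameter is reminiscent of Pratt's work on confidence intervals [13]. To our knowledge, the limit problem below and the dimension-free regret are new.

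## 3. Problem Formulation

### 3.1 Online Routing Model

We use the model of [1]. Prompts $x_1,\dots,x_T$ are i.i.d. with law $\mathcal D$. After seeing $x_t$, the router selects a model $a_t$ from a finite set and pays the known cost $c(a_t)\in[0,1]$. It then observes $Y_t\sim\mathrm{Bernoulli}(p_\theta(x_t,a_t))$.

Fix $\epsilon,\delta\in(0,1/2)$. Let $Z$ be standard normal with distribution function $\Phi$, and write

$$q=1-\epsilon,\qquad \sigma^2=q(1-q),\qquad z=\Phi^{-1}(1-\delta),\qquad \ell(y)=\mathbb E(Z-y)_+ .$$

**Assumption 3.1 (Logistic model and fallback).** A fallback $\tilde a$ has known satisfaction probability $\nu=q+\gamma>q$ on every prompt. For all other models, $p_\theta(x,a)=\mu(\phi(x,a)^\top\theta)$. Here $\mu$ is the logistic function, the known features satisfy $\|\phi\|_2\le L$, and $\theta\in\Theta=\{\|\theta\|_2\le S\}$ is unknown.

In the notation of [1], $\gamma=(1-\xi)\epsilon$. We put $\kappa=\mu'(LS)$.

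**Assumption 3.2 (Unique cheapest model).** One model, labelled $0$ and different from $\tilde a$, is strictly cheaper than all others.

Subtracting a constant from all costs does not change regret, so we set $c(0)=0$. Define $g=\min_{a\ne0}c(a)>0$ and $\Lambda=c(\tilde a)/\gamma$.

### 3.2 Stationary Oracle and Minimax Regret

Let $C_\theta(r)$ be the infimum of the per-round expected cost over stationary randomized policies with mean satisfaction at least $r$. A stationary policy produces a binomial number of successes. It therefore satisfies (1) exactly when its mean satisfaction is at least the number $q_T$ defined by $\mathbb P(\mathrm{Bin}(T,q_T)\ge qT)=1-\delta$. By the central limit theorem [1, Appendix A.1],

$$q_T=q+(z+o(1))\,\sigma/\sqrt T. \tag{3}$$

We take $T$ large enough that $q\le q_T\le q+\gamma/2$. The oracle pays $\mathrm{OPT}=T\,C_\theta(q_T)$.

**Definition 3.3 (Minimax regret).** An *environment* is a tuple $(\mathcal D,\phi,c,\nu,S)$. A router may be randomized and may depend on the environment and on $T,\epsilon,\delta$, but not on $\theta$. It is *feasible* if (1) holds for every $\theta\in\Theta$. The minimax regret is

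$$R_T^*=\inf_{\text{feasible routers}}\ \sup_{\theta\in\Theta}\Big\{\mathbb E_\theta\sum_{t=1}^Tc(a_t)-T\,C_\theta(q_T)\Big\}.$$

A router that knew $\theta$ could copy the oracle. Any positive lower bound on $R_T^*$ is therefore a cost of not knowing $\theta$.

### 3.3 Borderline Users

Let $\bar p(\theta)=\mathbb E\,p_\theta(x,0)$ be the mean satisfaction with the cheapest model. The borderline users form the set $\mathcal C=\{\theta\in\Theta:\bar p(\theta)=q\}$.

**Assumption 3.4 (Regular target).** The set $\mathcal C$ is nonempty, it is the closure of $\mathcal C\cap\operatorname{int}\Theta$, and $\nabla\bar p\neq0$ on $\mathcal C$.

This holds for almost every $q$ in the range of $\bar p$. The gradient condition follows from Sard's theorem. A point violating the closure condition is a local extremum of $\bar p$ on $\Theta$, and there are only countably many local extreme values.

Write $f=\phi(x,0)$ and $p=p_\theta(x,0)$, and put

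$$b(\theta)=\nabla\bar p(\theta)=\mathbb E[p(1-p)f],\qquad I(\theta)=\mathbb E[p(1-p)ff^\top].$$

The range $\mathcal V$ of $I(\theta)$ does not depend on $\theta$. It contains $b(\theta)$ and, almost surely, $f$.

**Definition 3.5 (Repair price and variance ratio).** With $I^+$ denoting the pseudoinverse, define

$$\frac1{\lambda(\theta)}=\operatorname*{ess\,sup}_{x\sim\mathcal D}\ \max_{a\ne0}\frac{p_\theta(x,a)-p_\theta(x,0)}{c(a)},\qquad \rho(\theta)=\frac{b(\theta)^\top I(\theta)^+b(\theta)}{\bar p(\theta)(1-\bar p(\theta))}.$$

Thus $\lambda$ is the lowest price of one extra success. The ratio $\rho$ compares the Cramér–Rao bound for $\bar p$ with the variance of a single outcome. Both $1/\lambda$ and $\rho$ are continuous. Cauchy–Schwarz and Jensen's inequality give $\rho\le1$. On $\mathcal C$ we have $\rho>0$ and, by considering the fallback, $g\le\lambda\le\Lambda$.

**Lemma 3.6 (Cost curve).**

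(i) We have $C_\theta(r)\ge g\,(r-\bar p(\theta))_+$. On $[0,q+\gamma/2]$, the function $C_\theta$ is $(2/\gamma)$-Lipschitz and $C_\theta(r)\le(2/\gamma)(r-\bar p(\theta))_+$.

(ii) If $\theta_T\to\theta_0\in\mathcal C$ and $u_T\to0$, then uniformly over $r\le\bar p(\theta_T)+u_T$,
$$C_{\theta_T}(r)=(\lambda(\theta_0)+o(1))\,(r-\bar p(\theta_T))_+ .$$

### 3.4 The Gaussian Repair Problem

For $m\in\mathbb R$ and $\rho\in(0,1]$, let $P_{m,\rho}$ be the law of

$$W=m+\sqrt\rho\,Z_1,\qquad X=W+\sqrt{1-\rho}\,Z_2,$$

where $Z_1,Z_2$ are independent standard normals. In units of $\sigma\sqrt T$, the unknown $m$ is the cheapest model's expected shortfall, $W$ is an efficient estimate of it, and $X$ is the realized shortfall. A *rule* is a measurable function $\chi:\mathbb R^2\to[0,1]$. It gives the probability of leaving the shortfall unrepaired.

**Definition 3.7 (Value).** Put

$$F_\rho(\chi)=\sup_m\mathbb E_{m,\rho}\,\chi(W,X),\qquad J_\rho(\chi)=\sup_m\Big\{\mathbb E_{m,\rho}\big[X_+(1-\chi(W,X))\big]-(m+z)_+\Big\},$$

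and define $\psi(\delta,\rho)=\inf\{J_\rho(\chi):F_\rho(\chi)\le\delta\}$.

**Lemma 3.8 (Size of the value).** The function $\psi(\delta,\cdot)$ is continuous on $(0,1]$, and

$$0<\psi(\delta,\rho)\le\psi(\delta,1),\qquad \ell(z)-\frac{\delta e^{-z^2/2}}{ez}\le\psi(\delta,1)\le(1-\delta)\,\ell(z).$$

For each fixed $\rho$, we have $\psi(\delta,\rho)\sim\ell(z)\sim\delta/\sqrt{2\log(1/\delta)}$ as $\delta\to0$.

**Lemma 3.9 (Continuous rules).** Let $\rho_0\in(0,1]$ and $\eta>0$. There exist $\tau\in(0,\delta/2)$ and a continuous function $(\rho,w,x)\mapsto\chi_\rho(w,x)\in[\tau,1]$ on $[\rho_0,1]\times\mathbb R^2$, equal to $\tau$ outside a compact set, such that for all $\rho\in[\rho_0,1]$,

$$F_\rho(\chi_\rho)\le\delta-\tau,\qquad J_\rho(\chi_\rho)\le\psi(\delta,\rho)+\eta.$$

## 4. Wait-and-Repair Router

### 4.1 Optimistic Satisfaction Estimates

In a run of $n$ rounds we use the estimates of [1], with regularization $L^2$ and confidence level $n^{-3}$. Write $\phi_s=\phi(x_s,a_s)$, with the convention $\phi(x,\tilde a)=0$. Let $\hat\theta_t$ minimize over $\Theta$ the logistic loss of the earlier non-fallback rounds plus $L^2\|\theta\|^2/2$. Set

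$$V_t=L^2I_d+\sum_{s<t}\phi_s\phi_s^\top,\qquad \alpha_n=\frac1\kappa\Big[\tfrac12\sqrt{d\log(1+n/d)+2\log(2n^3)}+LS\Big].$$

The optimistic estimates are $U_t(\tilde a)=\nu$ and, for $a\ne\tilde a$,

$$U_t(a)=\min\big\{1,\ p_{\hat\theta_t}(x_t,a)+\alpha_n\|\phi(x_t,a)\|_{V_t^{-1}}\big\}.$$

Finally, put $H_n=8\alpha_n^2\,d\log(1+n/d)$. For fixed $LS$, this is $O(d^2\kappa^{-2}\log^2n)$.

### 4.2 Model Selection in the Repair Phase

The following subroutine collects $k$ successes in $n$ rounds. Its price for a success is proportional to the probability that a stationary policy of rate $r$ would miss the target from the current state.

> **Algorithm 1.** $\mathrm{Repair}(n,k,r,u)$
>
> 1. Set $\Lambda'=c(\tilde a)/(\nu-r-3u)$, $\ B=\lceil1+(H_n+\log(n/u))/(2u)\rceil$ and $M=\lceil k\rceil+B$.
> 2. For $t=1,\dots,n$, let $S_{t-1}=\sum_{s<t}Y_s$. Compute $\lambda_t=\Lambda'\,\mathbb P(\mathrm{Bin}(n-t,r)<M-s)$ at $s=S_{t-1}$, and select $a_t\in\arg\min_a\{c(a)-\lambda_tU_t(a)\}$.

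For $r\in[0,q+\gamma/2]$, we abbreviate $\mathrm{Repair}(n,rn,r,\gamma/8)$ to $\mathrm{Repair}(n,r)$. Each call starts with no data.

### 4.3 The Router

To *abandon* means to use model $0$ in all remaining rounds. Fix $\eta>0$, let $\rho_0=\min_{\mathcal C}\rho$, and take $\tau$ and $\chi$ from Lemma 3.9. Put $n_1=\lceil T^{2/3}\rceil$, $n_3=\lceil T^{4/5}\rceil$ and $n_2=T-n_1-n_3$.

> **Algorithm 2.** Wait-and-Repair
>
> 1. Use model $0$ for $n_1$ rounds. Let $\tilde\theta$ be the resulting estimate from Section 4.1.
> 2. *Early branch.* Suppose the average outcome is below $q-T^{-1/4}$. Then abandon with probability $\tau$, and otherwise finish with $\mathrm{Repair}(T-n_1,\ qT/(T-n_1))$.
> 3. *Late branch.* If step 2 does not apply, use model $0$ for $n_2$ more rounds and compute
> $$D=\sum_{t\le n_1+n_2}(q-Y_t),\qquad \hat p=\bar p(\tilde\theta)+\frac1{n_2}\sum_{t=n_1+1}^{n_1+n_2}b(\tilde\theta)^\top I(\tilde\theta)^+\phi_t\,\big(Y_t-p_{\tilde\theta}(x_t,0)\big).$$
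> Set $X_T=D/(\sigma\sqrt T)$, $\ W_T=\sqrt T(q-\hat p)/\sigma$ and $\tilde\rho=\max\{\rho_0,\rho(\tilde\theta)\}$.
> 4. Abandon with probability $\chi_{\tilde\rho}(W_T,X_T)$. Otherwise finish with $\mathrm{Repair}(n_3,r)$, where $r$ is the projection of $q+D/n_3$ onto $[0,q+\gamma/2]$.

Here $\hat p$ is the classical one-step estimator of $\bar p(\theta)$.

## 5. Theoretical Guarantees

We first record the known confidence bound. It is Lemmas 5.1 and 5.2 of [1], combined with the elliptical potential inequality $\sum_t\|\phi_t\|^2_{V_t^{-1}}\le2d\log(1+n/d)$ of [14, Lemma 11].

**Lemma 5.1 (Confidence).** For any action sequence chosen adaptively, there is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which the following hold. For all $t\le n$ and all $a$, $\|\hat\theta_t-\theta\|_{V_t}\le\alpha_n$ and $U_t(a)\ge p_\theta(x_t,a)$. Moreover, the gaps $e_t=U_t(a_t)-p_\theta(x_t,a_t)$ satisfy $\sum_te_t^2\le H_n$.

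### 5.1 Control of the Repair Phase

**Lemma 5.2 (Repair).** Suppose that $u>0$, $\ 0\le r\le\nu-4u$, $\ k\le rn$ and $B+1\le un$. Then Algorithm 1 collects at least $k$ successes with probability at least $1-2/n$. Its expected cost $\mathcal K$ satisfies

$$\mathcal K-nC_\theta(r)\le\Lambda'\Big[B+3+\mathbb E(k-\mathrm{Bin}(n,r))_++\sqrt{H_n\min\{n,\ (\mathcal K+nC_\theta(r))/g\}}\Big]. \tag{4}$$

In particular, in a fixed environment and for large $n$, $\mathrm{Repair}(n,r)$ costs at most $nC_\theta(r)+O(\sqrt n\log n)$, uniformly in $\theta$ and $r$.

### 5.2 Main Guarantee

**Theorem 5.3 (Exact minimax regret).** In every environment satisfying Assumptions 3.1, 3.2 and 3.4,

$$\boxed{\ \lim_{T\to\infty}\frac{R_T^*}{\sqrt T}=\sigma\,\max_{\theta\in\mathcal C}\ \lambda(\theta)\,\psi\big(\delta,\rho(\theta)\big).\ }$$

The limit is positive and at most $\sigma\Lambda\,\psi(\delta,1)$.

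*Proof sketch.* Near a borderline user, a router with regret $O(\sqrt T)$ can afford only $O(\sqrt T)$ calls to models other than $0$. These calls carry asymptotically no information at scale $T^{-1/2}$, so the router's data reduce to the pair $(W,X)$. Its conditional failure probability becomes a rule with $F_\rho\le\delta$, and each repaired unit of shortfall costs at least $\lambda$. This gives the lower bound. Conversely, Algorithm 2 implements a nearly optimal rule, and its final phase loses only $O(T^{2/5}\log T)$ to learning. Appendices A.4 and A.5 give the full proof. ∎

The lower bound holds even though the router knows $\mathcal D$. Algorithm 2 needs $\mathcal D$ only to exploit $\rho<1$. Taking $\rho_0=\tilde\rho=1$ and $W_T=X_T$ gives a router that does not use $\mathcal D$, and the same proof bounds its regret by $(\psi(\delta,1)+\eta+o(1))\sigma\Lambda\sqrt T$.

Theorem 5.3 fixes the environment before $T$ grows. The next result is uniform over environments and does not need Assumption 3.4.

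**Theorem 5.4 (Uniform finite-horizon bound).** For each $\eta>0$ there are $T_1$ and $C_1$, depending only on $(\eta,\epsilon,\delta,\nu)$, with the following property. Under Assumptions 3.1 and 3.2 and for $T\ge T_1$, there is a feasible router that does not use $\mathcal D$ and whose regret is at most

$$(1+\eta)(1-\delta)\,\ell(z)\,\sigma\Lambda\sqrt T+C_1H_T/g .$$

For fixed $\kappa$ and $g$, the second term remains negligible even when $d$ grows as $o(T^{1/4}/\log T)$.

## 6. Examples

### 6.1 The Hardest Environment Has No Context

Take only model $0$ and the fallback, with $d=1$, $\phi(x,0)=1$ and $S>\log(q/\epsilon)$. Then $\mathcal C$ is a single interior point, at which $b=I=\sigma^2$, $\rho=1$ and $\lambda=\Lambda$. Hence

$$R_T^*\sim\sigma\Lambda\,\psi(\delta,1)\sqrt T,$$

which is the largest value that Theorem 5.3 allows.

At the default parameters of [1], $\epsilon=0.2$ and $\delta=0.05$, Lemma 3.8 gives $0.018\le\psi(\delta,1)\le0.020$. The best possible leading term therefore lies between $0.0072\,\Lambda\sqrt T$ and $0.0080\,\Lambda\sqrt T$, where $\Lambda\le1/\gamma$. For comparison, the regret proof in [1] bounds its safety-buffer term alone by about $89\sqrt T/\gamma$.

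### 6.2 One Tie Restores the Dimension

**Proposition 6.1.** Let $\delta\le1/4$ and $d\ge2$. There is an environment satisfying Assumption 3.1, with two models of cost $0$, a fallback of cost $1$, $L=\sqrt2$ and $S=1+\log(q/\epsilon)$, in which

$$\liminf_{T\to\infty}\frac{R_T^*}{\sqrt T}\ge\frac\sigma\gamma\Big(\frac3{64}\sqrt{d-1}-z-1\Big).$$

Thus Assumption 3.2 cannot be dropped from either theorem.

## 7. Conclusion

With a unique cheapest model, the bound (2) can be improved to the constant in Theorem 5.3 and no further. The order $\sqrt T$ is necessary, and so is the factor $1/\gamma$ in the worst environment. The dimension, the curvature constant and the logarithms in $T$ can all be removed from the leading term.

Both upper bounds deliberately spend part of the failure probability that (1) allows. Forbidding abandonment, or comparing with an adaptive oracle, would define a different problem. We have not found a closed form for $\psi$, nor the exact constant when several models share the lowest price.

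## Appendix A. Proofs

We generate the outcomes of round $t$ from one independent uniform variable. This defines the outcome $Y_t^0$ that model $0$ would produce. The pairs $(x_t,Y_t^0)$ are i.i.d., and $Y_t=Y_t^0$ whenever $a_t=0$.

### A.1 Proof of Lemma 3.6

(i) Raising the mean satisfaction above $\bar p$ by $s$ requires using other models with probability at least $s$. This costs at least $gs$.

For $r<r'\le q+\gamma/2$, mix a policy of rate at least $r$ with the fallback, giving the fallback weight $(r'-r)/(\nu-r)\le2(r'-r)/\gamma$. The mixture has rate at least $r'$, which proves the Lipschitz bound. The last claim follows because $C_\theta$ vanishes on $[0,\bar p(\theta)]$.

(ii) For $\theta$ near $\theta_0$, almost every $x$ and every $a$,

$$c(a)\ge\lambda(\theta)\,\big(p_\theta(x,a)-p_\theta(x,0)\big). \tag{5}$$

Together with the continuity of $\lambda$, this gives the lower estimate.

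For the upper estimate, let $\lambda'>\lambda(\theta_0)$. The probabilities $p_\theta$ are uniformly Lipschitz in $\theta$. Hence there are a model $a\ne0$ and a set $E$ with $\mathcal D(E)>0$ on which $p_\theta(x,a)-p_\theta(x,0)\ge c(a)/\lambda'$ for all $\theta$ near $\theta_0$. Using $a$ on $E$ with a suitable probability buys any gain up to $\mathcal D(E)g/\lambda'$ at unit price at most $\lambda'$. ∎

### A.2 Proofs of Lemmas 3.8 and 3.9

Since $X\sim N(m,1)$, we have $\mathbb E X_+=\ell(-m)=m+\ell(m)$. Fix $A\ge0$ with $\ell(A)\le z$. The expression inside $J_\rho$ is nonnegative at $m=-z$ and nonpositive for $m\ge A$. The supremum may therefore be restricted to $m\le A$, where $\mathbb E X_+^2\le A^2+1$. We also use

$$\frac{dP_{m,\rho}}{dP_{0,\rho}}=\exp\Big(\frac{mW-m^2/2}\rho\Big)\le e^{W^2/(2\rho)}. \tag{6}$$

**Upper bounds.** A rule may ignore $W$, so $\psi(\delta,\rho)\le\psi(\delta,1)$. The function $m\mapsto\ell(-m)$ is increasing and $1$-Lipschitz. Hence the rule $\chi\equiv\delta$ has $J_1(\chi)=(1-\delta)\ell(z)$.

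**Continuity.** Regard rules as functions of $(W,Z_2)$. For $\rho<1$ this is a change of variables. For $\rho=1$ the variable $Z_2$ can be averaged out.

Let $s$ be the total variation distance between $N(0,\rho)$ and $N(0,\rho')$. For each $m$, couple the two laws of $(W,Z_2)$ so that they agree with probability $1-s$. Passing from $\rho$ to $\rho'$ then changes $F$ by at most $s$, and changes $J$ by at most

$$|\sqrt{1-\rho}-\sqrt{1-\rho'}|+2\sqrt{(A^2+1)s}.$$

Multiplying the rule by $\delta/(\delta+s)$ restores $F\le\delta$ and increases $J$ by at most $s\,\ell(-A)/\delta$. The argument is symmetric in $\rho$ and $\rho'$, which proves continuity.

**Positivity.** Let $F_\rho(\chi)\le\delta$ and $s=(1/2-\delta)/2$. Choose $x_0>0$ with $P_{0,\rho}(X>x_0)=\delta+s$. The variable $G=(1-\chi)\mathbf 1\{X>x_0\}$ lies in $[0,1]$ and has $\mathbb E_{0,\rho}G\ge s$. Cauchy–Schwarz and (6) give $s^2\le e^{z^2/\rho}\,\mathbb E_{-z,\rho}G$. Therefore $J_\rho(\chi)\ge x_0s^2e^{-z^2/\rho}$.

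**Sharp lower bounds.** Let $F_\rho(\chi)\le\delta$. Taking $m=-z$ gives

$$J_\rho(\chi)\ge\ell(z)-\mathbb E_{-z,\rho}[X_+\chi].$$

Under $P_{-z,\rho}$, write $W+z=\rho(X+z)+\sqrt{\rho(1-\rho)}\,Z'$, with $Z'$ standard normal and independent of $X$. For $m^*=-z+z\rho$,

$$\log\frac{dP_{m^*,\rho}}{dP_{-z,\rho}}=\frac{z^2\rho}2+z\rho X+z\sqrt{\rho(1-\rho)}\,Z'.$$

Change measure, and use $\mathbb E_{m^*,\rho}\chi\le\delta$ and $xe^{-z\rho x}\le1/(ez\rho)$. For $\rho=1$ this gives $\mathbb E_{-z,1}[X_+\chi]\le\delta e^{-z^2/2}/(ez)$, as claimed. For general $\rho$, separating off the event $\{Z'<-z\sqrt\rho/4\}$ gives

$$\mathbb E_{-z,\rho}[X_+\chi]\le\ell(z)\,\Phi(-z\sqrt\rho/4)+\frac{\delta e^{-z^2\rho/4}}{ez\rho}.$$

The Mills ratio expansion gives $\ell(z)\sim\delta/z$ and $z\sim\sqrt{2\log(1/\delta)}$. The right side is therefore $o(\ell(z))$. This proves Lemma 3.8. ∎

**Continuous rules.** Choose $s\in(0,1)$ with $s\,\ell(-A)<\eta/4$, and set $\tau=s\delta/4$. Fix $\rho$, and take a rule with $F_\rho\le\delta$ and $J_\rho<\psi(\delta,\rho)+\eta/4$. We modify it in three steps.

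1. Multiply it by $(1-s)\mathbf 1_K$, where $K$ is a large disc. Then $F_\rho\le\delta-4\tau$. Also $J_\rho<\psi+3\eta/4$, because $\sup_{m\le A}\mathbb E_{m,\rho}[X_+\mathbf 1_{K^c}]\to0$ as $K$ grows.
2. Approximate the result in $L^1(P_{0,\rho})$ by a continuous function with values in $[0,1-s]$, supported in a fixed larger disc. On that disc, $X_+$ and the ratios (6) are bounded uniformly in $m$. We can therefore keep $F_\rho<\delta-3\tau$ and $J_\rho<\psi+\eta$.
3. Add the constant $\tau$. The resulting rule $\chi$ has $F_\rho<\delta-2\tau$ and $J_\rho<\psi+\eta$.

The functions $\chi-\tau$ and $x_+(\chi-\tau)$ are bounded and uniformly continuous. Their expectations are thus continuous in $\rho$, uniformly in $m$. Since $\psi$ is continuous, both strict inequalities persist on a neighborhood of $\rho$.

Cover $[\rho_0,1]$ by finitely many such neighborhoods and combine their rules by a continuous partition of unity. Convexity of $F_\rho$ and $J_\rho$ proves Lemma 3.9. ∎

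### A.3 Proof of Lemma 5.2

Write $p_t(a)=p_\theta(x_t,a)$.

**Step 1: Potential identity.** Let $G_t(s)=\Lambda'\,\mathbb E(M-s-\mathrm{Bin}(n-t,r))_+$. Then $\lambda_t=G_t(S_{t-1})-G_t(S_{t-1}+1)$ and $G_{t-1}(s)=(1-r)G_t(s)+rG_t(s+1)$. Consequently $G_{t-1}(S_{t-1})-G_t(S_t)=\lambda_t(Y_t-r)$, and

$$\sum_{t=1}^n\lambda_t(Y_t-r)\le G_0(0)\le\Lambda'\big[B+1+\mathbb E(k-\mathrm{Bin}(n,r))_+\big]. \tag{7}$$

**Step 2: Cost.** Draw $a_t^*$ from any stationary policy with mean satisfaction at least $r$. The selection rule and Lemma 5.1 give

$$c(a_t)-c(a_t^*)\le\lambda_t\big(p_t(a_t)-p_t(a_t^*)\big)+\Lambda'e_t\mathbf 1\{a_t\ne a_t^*\}\mathbf 1_{\mathcal E}+2\Lambda'\mathbf 1_{\mathcal E^c}.$$

The price $\lambda_t$ is determined before $x_t$ is drawn. The first term therefore has expectation at most $\mathbb E[\lambda_t(Y_t-r)]$, and (7) bounds the sum of these expectations.

Let $N=\#\{t:a_t\ne a_t^*\}$. By Cauchy–Schwarz, the second terms have expected sum at most $\Lambda'\sqrt{H_n\mathbb EN}$. The last terms contribute at most $2\Lambda'$.

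If $a_t\neq a_t^*$, at least one of them is not model $0$, so $c(a_t)+c(a_t^*)\ge g$. Hence

$$N\le\min\Big\{n,\ g^{-1}\sum_t\big(c(a_t)+c(a_t^*)\big)\Big\}.$$

Letting the comparator's cost decrease to $C_\theta(r)$ proves (4).

**Step 3: The price when the router is behind.** Put $Q_t=M-S_t-(r+u)(n-t)$ and $y=\log(1/u)/(8u)$. By hypothesis, $Q_0\le0<y$. Hoeffding's lemma gives, for every $j\ge0$,

$$\mathbb P\big(\mathrm{Bin}(j,r)\ge(r+u)j+y\big)\le e^{-8uy}=u.$$

Thus $Q_{t-1}\ge y$ implies $\lambda_t\ge(1-u)\Lambda'$. Comparing $a_t$ with the fallback then yields

$$U_t(a_t)\ge\nu-\frac{c(\tilde a)}{\lambda_t}\ge\nu-\frac{\nu-r-3u}{1-u}\ge r+2u .$$

Using $e_t-u/2\le e_t^2/(2u)$, we obtain in every such round

$$Q_t-Q_{t-1}=r+u-Y_t\le\frac{e_t^2}{2u}+\Big(p_t(a_t)-Y_t-\frac u2\Big). \tag{8}$$

**Step 4: Satisfaction.** By Hoeffding's lemma with parameter $4u$, for each fixed $j$,

$$\mathbb P\Big(\sum_{t=j}^n\big(p_t(a_t)-Y_t-u/2\big)>\frac{\log n}{2u}\Big)\le n^{-2}.$$

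Exclude these $n$ events and $\mathcal E^c$, whose total probability is at most $2/n$. Let $s$ be the last time with $Q_s<y$. If $s<n$, then $Q_{s+1}\le y+1$ and (8) holds for $t\ge s+2$. In either case,

$$Q_n\le y+1+\frac{H_n+\log n}{2u}\le B.$$

Therefore $S_n=M-Q_n\ge k$. ∎

### A.4 Proof of the Lower Bound in Theorem 5.3

We use Le Cam's third lemma [10, Lemma 6.4 and Theorem 6.6] in the following form. Suppose that $(\zeta_T,dP'_T/dP_T)$ converges in law under $P_T$ to $(\zeta,R)$, with $\mathbb ER=1$. Then under $P'_T$, the vector $\zeta_T$ converges to the law $E\mapsto\mathbb E[R\,\mathbf 1\{\zeta\in E\}]$.

By continuity and Assumption 3.4, it suffices to prove the bound for each $\theta_0\in\mathcal C\cap\operatorname{int}\Theta$. Evaluate $\lambda,\rho,b,I$ and $p_t(a)=p_{\theta_0}(x_t,a)$ at this point. If $\liminf R_T^*/\sqrt T=+\infty$, there is nothing to prove. Otherwise, choose a subsequence of horizons and feasible routers whose worst-case regrets, divided by $\sqrt T$, tend to this lower limit.

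**Step 1: Local alternatives.** Let $h=-I^+b/(\sigma\rho)$, so that $b^\top h=-\sigma$ and $h^\top Ih=1/\rho$. For fixed $m\in\mathbb R$, the parameter $\theta_{T,m}=\theta_0+mh/\sqrt T$ lies in $\Theta$ for large $T$, and

$$q-\bar p(\theta_{T,m})=(m+o(1))\,\sigma/\sqrt T.$$

By (3) and Lemma 3.6(ii), the oracle's cost at $\theta_{T,m}$ is

$$\big(\lambda\,(m+z)_++o(1)\big)\,\sigma\sqrt T. \tag{9}$$

The router's expected cost under $\theta_0$ is therefore $O(\sqrt T)$. Hence $N_0=\#\{t:a_t\ne0\}$ satisfies $\mathbb E_{\theta_0}N_0=O(\sqrt T)$.

**Step 2: Two statistics.** In this subsection, define

$$W_T=\frac\rho{\sqrt T}\sum_th^\top\phi_t\,\big(Y_t-p_t(a_t)\big),\qquad X_T=\frac1{\sigma\sqrt T}\sum_t\big(q-Y_t+p_t(a_t)-p_t(0)\big).$$

Under $\theta_0$, replacing $(a_t,Y_t)$ by $(0,Y_t^0)$ changes each statistic by a martingale whose increments are $O(T^{-1/2})\mathbf 1\{a_t\ne0\}$. This change has second moment $O(\mathbb EN_0/T)\to0$.

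After the replacement, both statistics are normalized sums of bounded, centered i.i.d. terms. Their variances are $\rho^2h^\top Ih=\rho$ and $1$, and their covariance is $-\rho\,h^\top b/\sigma=\rho$. So $(W_T,X_T)$ converges in law to $P_{0,\rho}$ under $\theta_0$.

**Step 3: Likelihood ratio.** The prompt law and the router's randomization do not depend on $\theta$. Taylor expansion shows that the log-likelihood ratio of the transcript, for $\theta_{T,m}$ against $\theta_0$, equals

$$\frac{mW_T}\rho-\frac{m^2}{2T}\sum_tp_t(a_t)(1-p_t(a_t))(h^\top\phi_t)^2+O(T^{-1/2})=\frac{mW_T-m^2/2}\rho+o_P(1).$$

The last equality holds under $\theta_0$, by $N_0=o_P(T)$ and the law of large numbers.

**Step 4: The limiting rule.** Let $\iota_T=\mathbf 1\{\sum_tY_t<qT\}$. Along a further subsequence, $(W_T,X_T,\iota_T)$ converges in law under $\theta_0$ to some $(W,X,\iota)$. Define $\chi(W,X)=\mathbb E[\iota\mid W,X]$.

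For every $m$, Step 3 and Le Cam's lemma show that the limit under $\theta_{T,m}$ is obtained by reweighting with (6). That weight depends only on $W$. In the reweighted limit, $(W,X)$ therefore has law $P_{m,\rho}$, and the conditional mean of $\iota$ is still $\chi$. Feasibility gives $\mathbb E_{m,\rho}\chi\le\delta$ for every $m$, so $F_\rho(\chi)\le\delta$.

**Step 5: Cost.** If $\iota_T=0$, then $\sum_t(q-Y_t)\le0$. By (5), it follows that $\lambda\sigma\sqrt T\,X_T\le\sum_tc(a_t)$. Hence, almost surely under every parameter,

$$\sum_tc(a_t)\ge\lambda\sigma\sqrt T\,(X_T)_+(1-\iota_T).$$

By Fatou's lemma for convergence in law, the expected cost under $\theta_{T,m}$ is at least

$$\big(\lambda\,\mathbb E_{m,\rho}[X_+(1-\chi)]-o(1)\big)\,\sigma\sqrt T.$$

Subtract (9), let $T\to\infty$, and then take the supremum over $m$. This gives

$$\liminf_T R_T^*/\sqrt T\ge\sigma\lambda\,J_\rho(\chi)\ge\sigma\lambda\,\psi(\delta,\rho).\qquad∎$$

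### A.5 Proof of the Upper Bound in Theorem 5.3

Let $\Psi=\max_{\theta\in\mathcal C}\lambda(\theta)\psi(\delta,\rho(\theta))$. We show that along any sequence $\theta_T\in\Theta$, Algorithm 2 satisfies

$$\limsup_T\ \mathbb P(\text{failure})\le\delta-\tau,\qquad\limsup_T\ \frac{\text{regret}}{\sigma\sqrt T}\le\Psi+\Lambda\eta. \tag{10}$$

Applied to nearly worst-case sequences, (10) shows that the router is feasible for large $T$ and bounds its worst-case regret. Letting $\eta\to0$ then completes the proof.

Put $\Delta=q-\bar p(\theta_T)$ and $m_T=\Delta\sqrt T/\sigma$. By passing to subsequences, assume that $\theta_T\to\theta_0$ and $m_T\to m\in[-\infty,\infty]$. Define the late-branch quantities from the outcomes $Y_t^0$, whichever branch is taken. Let

$$\xi_T=\frac1{\sigma\sqrt T}\sum_{t\le n_1+n_2}\big(\bar p(\theta_T)-Y_t^0\big).$$

Then $\mathbb E\xi_T^2=O(1)$, and

$$X_T=(1-n_3/T)\,m_T+\xi_T,\qquad n_3\,(r-\bar p(\theta_T))_+\le\sigma\sqrt T\,(m_T+\xi_T)_+. \tag{11}$$

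**Step 1: The two branches.** By Hoeffding's inequality, the following hold outside events of probability $o(1/T)$.

- The early branch is taken only if $\Delta\ge T^{-1/4}/2$.
- In the late branch, $\Delta\le2T^{-1/4}$ and $D\le3T^{3/4}$. Consequently $r$ is not truncated from above, and $r\le\bar p(\theta_T)+5T^{-1/20}$.

The excluded events change the expected cost and the failure probability by $o(1)$, so we ignore them.

In either branch, a successful repair meets the target. By Lemma 5.2, the failure probability is therefore at most the probability of abandoning plus $o(1)$.

By Lemmas 5.2 and 3.6(i), the conditional expected cost in the early branch is at most

$$(1-\tau)\big(\mathrm{OPT}+O(T^{2/3})\big). \tag{12}$$

In the late branch, it is at most

$$\big(1-\chi_{\tilde\rho}(W_T,X_T)\big)\,n_3\,C_{\theta_T}(r)+O(T^{2/5}\log T). \tag{13}$$

If $m=\pm\infty$, then $|X_T|\to\infty$ in probability. The probability of abandoning then tends to $\tau\le\delta-\tau$, so only the regret remains to be bounded in these two cases.

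**Step 2: The case $m=-\infty$.** Only the late branch occurs. By (11), (13) and Lemma 3.6(i), the expected cost is at most

$$O(\sqrt T)\,\mathbb E(m_T+\xi_T)_++o(\sqrt T)=o(\sqrt T).$$

**Step 3: The case $m=+\infty$.** Here $\mathrm{OPT}\ge gT\Delta$, so $\sqrt T=o(\mathrm{OPT})$.

At horizons where the early branch can occur, $\mathrm{OPT}\ge gT^{3/4}/2$. Hence (12) is $(1-\tau+o(1))\mathrm{OPT}$.

Along horizons where the late branch can occur, $\Delta\to0$, so $\theta_0\in\mathcal C$. Lemma 3.6(ii) and (11) give

$$n_3C_{\theta_T}(r)\le(1+o(1))\,\mathrm{OPT}+O(\sqrt T)\,|\xi_T|.$$

Since $\chi\ge\tau$, the total expected cost is at most $(1-\tau+o(1))\mathrm{OPT}$. The regret is eventually negative.

**Step 4: The case of finite $m$.** Now $\theta_0\in\mathcal C$, and only the late branch occurs. Let $\varepsilon_T$ be the projection of $\tilde\theta-\theta_T$ onto $\mathcal V$. Lemma 5.1 gives $\sum_{t\le n_1}(\phi_t^\top\varepsilon_T)^2=O_P(\log T)$. The matrix $\mathbb E[ff^\top]$ is positive definite on $\mathcal V$, so the law of large numbers gives

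$$\|\varepsilon_T\|^2=O_P(\log T/n_1)=o_P(T^{-1/2}).$$

The quantities $\bar p,b,I,\rho$ depend on the parameter only through its projection onto $\mathcal V$. In particular, $\tilde\rho\to\rho:=\rho(\theta_0)$ in probability.

Condition on the first $n_1$ rounds. By Taylor expansion and the identity $b^\top I^+I=b^\top$, the conditional mean of $\hat p$ is

$$\bar p(\tilde\theta)-b(\tilde\theta)^\top\varepsilon_T+O(\|\varepsilon_T\|^2)=\bar p(\theta_T)+o_P(T^{-1/2}).$$

The summands of $\hat p$ are bounded and conditionally i.i.d. Their variance and their covariance with $Y_t^0$ both tend to $\rho\sigma^2$, the value of $b^\top I^+b$ at $\theta_0$. The first $n_1$ rounds contribute $o_P(1)$ to $\xi_T$. The Lindeberg central limit theorem therefore shows that $(W_T,X_T)$ converges in law to $P_{m,\rho}$.

Since $\chi$ is continuous, the probability of abandoning tends to $\mathbb E_{m,\rho}\chi_\rho\le\delta-\tau$.

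Finally, $(m_T+\xi_T)_+$ is bounded in $L^2$, hence uniformly integrable. Combining (3), (11), (13) and Lemma 3.6(ii) yields

$$\limsup_T\frac{\text{regret}}{\sigma\sqrt T}\le\lambda(\theta_0)\Big\{\mathbb E_{m,\rho}[X_+(1-\chi_\rho)]-(m+z)_+\Big\}\le\lambda(\theta_0)\big(\psi(\delta,\rho)+\eta\big).$$

This proves (10). ∎

### A.6 Proof of Theorem 5.4

All constants in this proof depend only on $(\eta,\epsilon,\delta,\nu)$. Choose a small $s\in(0,\delta/4]$, put $u=s\gamma$, and consider $\mathrm{Repair}(T,qT,q_T,u)$. For large $T$ we have $q_T\le q+u$. Hence $q_T\le\nu-4u$ and $\Lambda'\le\Lambda/(1-4s)$. Also $B=O(H_T)$, because $H_T\ge1+\log T$.

If $B+1>uT$, always use the fallback. This is feasible, and its regret is at most $T=O(H_T)$.

Otherwise, abandon at the start with probability $\delta-2/T$, and run the subroutine with the remaining probability. This router is feasible by Lemma 5.2. In (4), use

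$$\Lambda'\sqrt{H_T(\mathcal K+\mathrm{OPT})/g}\le s\,(\mathcal K+\mathrm{OPT})+\frac{\Lambda'^2H_T}{4sg}.$$

This gives

$$(1-s)\,\mathcal K\le(1+s)\,\mathrm{OPT}+\Lambda'\,\mathbb E(qT-\mathrm{Bin}(T,q_T))_++O(H_T/g).$$

By (3), the central limit theorem and uniform integrability, the expectation on the right is $(\ell(z)+o(1))\sigma\sqrt T$. The error term depends only on $\epsilon$, $\delta$ and $T$.

The router's expected cost is $(1-\delta+2/T)\mathcal K$. For $T\ge4/\delta$, we have $(1-\delta+2/T)(1+s)/(1-s)\le1$. Its regret is therefore at most

$$\frac{1-\delta+2/T}{(1-s)(1-4s)}\,(\ell(z)+o(1))\,\sigma\Lambda\sqrt T+O(H_T/g).$$

Choosing $s$ small and then $T_1$ large proves the theorem. ∎

### A.7 Proof of Proposition 6.1

We use Assouad's method. Let $J=d-1$, and let the prompt $j$ be uniform on $\{1,\dots,J\}$. Label the two free models $\pm1$, with $\phi(j,\pm1)=(1,\pm\mathbf e_j)$. Put $\Delta=(\sigma/4)\sqrt{J/T}$.

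For $v\in\{\pm1\}^J$, take $\theta_v=(\beta_0,\beta_1v)$, where $\mu(\beta_0+\beta_1)=q_T$ and $\mu(\beta_0-\beta_1)=q_T-\Delta$. For large $T$, these parameters lie in $\Theta$. The oracle selects model $v_j$ on prompt $j$ and pays nothing.

Fix a feasible router, and let $v$ be uniformly random. Define the router's guess in a round to be its selected model, or $+1$ if it selects the fallback. Let $N_{\rm err}$ count the guesses that differ from $v_{x_t}$. Let $N_{\rm fb}$ count the fallback rounds, so that the average regret is $\mathbb EN_{\rm fb}$.

Flipping $v_j$ affects only the rounds with prompt $j$. The Kullback–Leibler divergence between the two transcript laws is thus at most

$$\frac TJ\cdot(1+o(1))\frac{\Delta^2}{2\sigma^2}=\frac1{32}+o(1).$$

By Pinsker's inequality, their total variation distance is at most $1/8+o(1)$. Each prompt is independent of the past, so each guess is wrong with probability at least $7/16-o(1)$. Since $\delta\le1/4$ and $N_{\rm err}\le T$,

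$$\mathbb E\Big[N_{\rm err}\mathbf 1\Big\{\sum_tY_t\ge qT\Big\}\Big]\ge(3/16-o(1))\,T.$$

Let $\Xi=\sum_t(Y_t-p_{\theta_v}(x_t,a_t))$. Every conditional variance is at most $\sigma^2+o(1)$, because $\nu>q>1/2$. Hence $\mathbb E|\Xi|\le(\sigma+o(1))\sqrt T$. Whenever the target is met,

$$qT\le q_TT-\Delta N_{\rm err}+(\nu-q_T+\Delta)N_{\rm fb}+|\Xi|.$$

Taking expectations on this event and using (3), we obtain

$$(\gamma+o(1))\,\mathbb EN_{\rm fb}\ge\Big(\frac3{64}\sqrt J-z-1-o(1)\Big)\sigma\sqrt T.\qquad∎$$
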